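# Learning $k$-body Hamiltonians on a register that holds quantum data

Claude

*Autonomous unpublished manuscript*

The stray couplings of a quantum processor must be found before they can be compensated, and their locations are rarely known in advance. If an $n$-qubit Hamiltonian consists of $s$ Pauli terms of weight at most $k$, compressed sensing recovers its coefficient vector $\mu$ to $\ell_2$ error $\epsilon_H$ in total evolution time $\tilde O(s/\epsilon_H)$ [1]. Schreiber and Eisert [2] recently made the decoding as economical as the sampling, by hashing Pauli labels and reading them off through a BCH-type code. They also obtain an instance-optimal guarantee for Hamiltonians that are only approximately sparse. We use such a guarantee in the form

$$\|\mu-\hat\mu\|_2\le\max\{(1+\varepsilon)\|\mu-\mu_s\|_2,\ \epsilon_H\},\tag{1}$$

where $\mu_s$ keeps the $s$ entries of $\mu$ of largest magnitude.

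One cost in Ref. [2] still grows with the device. Every experiment prepares and reads out all $n$ qubits. This produces $\tilde O(ns)$ bits, and it erases whatever the device was storing. We ask how much of the device must really be handed over to the learner. Suppose that $n-r$ qubits hold an unknown quantum state that has to survive, and only $r$ are spare. How long does it then take to learn the Hamiltonian?

The syndrome of a stabilizer code is itself a linear hash of Pauli labels, and reading it leaves the encoded state alone. Syndromes have been used for process tomography of correctable noise [3], for in-situ calibration [4, 5], and for learning Pauli noise [6, 7]. Codes have also served as dedicated probes for learning Lindbladians [8]. When the whole device is available, Shin and Tong [9] prove that $M$-term Hamiltonians require time $\Omega(M^{1-1/(2k)}/\epsilon_H)$, and they give an upper bound of $\tilde O(M/\epsilon_H)$. To our knowledge, the dependence of the learning time on the number of spare qubits has not been determined.

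**Our contribution.** We determine it up to polylogarithmic factors. For fixed $k$, small enough $\epsilon_H$, and every $r$ above a polylogarithmic threshold, the optimal evolution time for learning $M$-term $k$-body Hamiltonians while preserving the data is

$$T=\tilde\Theta\!\left(\frac{M}{\epsilon_H\sqrt{\min\{r,\,M^{1/k}\}}}\right).\tag{2}$$

This rests on three theorems.

1. With polylogarithmically many spare qubits, syndrome measurements alone give the guarantee (1) in time $\tilde O(s/\epsilon_H)$. The total readout and the classical post-processing are both $\tilde O(s)$. Thus the scaling of Refs. [1, 2] is attainable on a device that is almost full.
2. With $r$ spare qubits the time drops by a factor $\sqrt r$, up to logarithms, until $r$ reaches $s^{1/k}$. There it meets the lower bound of Ref. [9].
3. No data-preserving protocol is faster than $\Omega\big(M/(\epsilon_H\sqrt{r+\log 2M})\big)$. This holds for every set of $M$ Pauli terms, even a known one, and under arbitrary adaptive control.

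The protocols use only forward evolution, and the spare qubits may themselves be coupled by the unknown Hamiltonian. They need more control than Ref. [2], since they are adaptive and use fast, noiseless multi-qubit gates. We do not optimize the gate count or prove robustness to gate and readout errors.

Sampling Pauli labels from the time evolution [10, 11] and cancelling the current estimate [12, 13] are established techniques. We combine them with a bound on the Pauli weight of $e^{-iHt}$ in terms of $t\|\mu\|_2$. The lower bound comes from a Hölder inequality for adaptive protocols.

**I. Setting and access model.** Let $\mathcal P_n^{(k)}$ be the set of non-identity Pauli strings $P$ of weight $|P|\le k$. It has at most $(4n)^k$ elements. For a real vector $z$ indexed by this set, write $H_z=\sum_Pz_PP$. The unknown Hamiltonian is $H=H_\mu$, and a bound $\Lambda\ge\max\{\|\mu\|_2,\epsilon_H\}$ is known. Ancillas are counted among the $n$ qubits, as qubits on which $H$ acts trivially.

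A protocol alternates finitely many periods of evolution under $H$ with instantaneous quantum instruments on the $n$ qubits. Each instrument has finitely many outcomes, and every choice may depend on earlier outcomes. Classical memory is unlimited. The total evolution time is at most $T$ on every branch.

Initially the $n-r$ data qubits share a maximally entangled state $|\Phi\rangle$ with an inaccessible reference. The protocol *succeeds* if its estimate has the required accuracy and a final projective test for $|\Phi\rangle$ accepts.

This criterion protects arbitrary data. Conjugate the protocol by a uniformly random Pauli string on the data. A branch with Kraus operator $A$ on the data then becomes a mixture of Pauli errors in which the identity has weight $|\langle\Phi|A|\Phi\rangle|^2$. So for every input state, the success probability is the probability that the estimate is accurate and no error occurs.

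Alternating $H$ with short pulses generated by a known $-H_z$ implements evolution under the residual $H_{\mu-z}$. For a basis string $\beta\in\{x,y,z\}^n$, the Pauli strings diagonal in that basis form a *sector*. Interleaving random strings of the sector projects the residual onto it [1, 14]. Both errors vanish with the step size at no cost in evolution time, so we treat both operations as exact.

Throughout, $k$ and $\varepsilon\in(0,1]$ are fixed, $1\le s\le|\mathcal P_n^{(k)}|$, and $\delta\le1/3$. The symbol $\tilde O$ hides powers of

$$\Gamma=\log\frac{n\Lambda}{\epsilon_H\delta}$$

whose exponents may depend on $k$. Schatten norms are normalized, $\|A\|_p=(\operatorname{tr}|A|^p/\dim)^{1/p}$, so that $\|H_z\|_2=\|z\|_2$.

We use two known inequalities. A Hermitian operator $A$ whose Pauli terms have weight at most $k$ satisfies [15]

$$\|A\|_p\le(p-1)^{k/2}\|A\|_2\qquad(p\ge2).\tag{3}$$

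If an event of probability $\pi$ has frequency $f$ in $N$ independent trials, then [16]

$$\Pr\big[|\sqrt f-\sqrt\pi|\ge\xi\big]\le2e^{-N\xi^2}.\tag{4}$$

**II. A measurement primitive that spares the data.** For a unitary $U=\sum_PU_PP$, define its *label state* $|U\rangle=\sum_PU_P|P\rangle$. We will prepare this state in the spare qubits by treating $U$ as a correctable error. That requires $U$ to have low weight. The operator norm of the generator can grow polynomially with $n$, so we need a bound that does not involve it.

**Lemma 1** (Weight of the evolution). *Let $R$ be a $k$-body Hamiltonian and $U=e^{-itR}$. Let $m,p\ge1$ be integers with $t^2\|R\|_2^2\le m$, and put $w=4kp^2(2p)^km$. Then*

$$\sum_{|P|>w}|U_P|^2\le4^{-p}.$$

*Proof.* Let $\sigma_\alpha$ range over the $3n$ single-qubit Pauli operators, and put $D_\alpha A=[\sigma_\alpha,A]/2$. Exactly $2|P|$ of these maps do not annihilate $P$. Each of them sends $P$ to a string with the same support, up to a phase, and distinct strings have distinct images. Hence

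$$\sum_{\alpha_1,\dots,\alpha_p}\|D_{\alpha_p}\cdots D_{\alpha_1}A\|_2^2=\sum_P(2|P|)^p|A_P|^2.\tag{5}$$

Put $G=-itR$. Each $D_\alpha$ is a derivation, so $D_\alpha e^{G}=\int_0^1e^{(1-u)G}(D_\alpha G)e^{uG}du$. By induction,

$$D_{\alpha_p}\cdots D_{\alpha_1}e^G=\sum_{(I_1,\dots,I_j)}\int e^{u_0G}(D_{I_1}G)e^{u_1G}\cdots(D_{I_j}G)e^{u_jG}\,du.$$

The sum runs over ordered partitions of $\{1,\dots,p\}$, and $D_I$ composes the $D_{\alpha_i}$ with $i\in I$ in their original order. The integral runs over the simplex $u_0+\dots+u_j=1$, which has volume $1/j!$.

Each $D_IG$ is a scalar multiple of a $k$-body Hermitian operator. By Hölder's inequality and (3), the 2-norm of the integrand is at most $\prod_I(2p)^{k/2}\|D_IG\|_2$. The $j!$ orderings of a partition cancel the volume factor.

Now take the $\ell_2$ norm over $(\alpha_1,\dots,\alpha_p)$. For a fixed partition it factorizes over the blocks, and by (5) a block $I$ contributes at most $(2p)^{k/2}(2k)^{|I|/2}\sqrt m$. There are at most $p^p$ partitions, each with at most $p$ blocks. Applying (5) to $U$ gives

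$$\sum_P|P|^p|U_P|^2\le\big(kp^2(2p)^km\big)^p=(w/4)^p.$$

Markov's inequality finishes the proof. ∎

We correct errors of weight up to $w$ with quantum Reed–Solomon codes [17]. Put $q=\lceil\log_2n\rceil$ and assume

$$n\ge r\ge q^2+4w(2q+1).\tag{6}$$

Every integer that is at least $q^2$ is a nonnegative combination of $q$ and $q+1$. So we can split the register into two blocks, each of at least $4w$ symbols, with $q$ and $q+1$ qubits per symbol respectively.

Consider a block of $n'$ symbols of $q$ qubits. The other block is treated identically. Using trace-dual bases of $\mathbb F_{2^q}$, write its Pauli strings as $X(c)Z(c')$ with $c,c'\in\mathbb F_{2^q}^{n'}$. Then $X(c)$ and $Z(c')$ commute exactly when $\operatorname{Tr}\sum_ic_ic_i'=0$. Choose distinct nonzero field elements $e_i$ and put $\nu_i=\prod_{l\ne i}(e_i-e_l)^{-1}$. The stabilizers are

$$Z\big((f(e_i))_i\big)\quad\text{and}\quad X\big((\nu_if(e_i))_i\big),\qquad\deg f<2w.$$

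They commute because $\sum_i\nu_if(e_i)=0$ whenever $\deg f\le n'-2$. The two blocks together have $4w(2q+1)$ generators.

The syndrome of $X(c)Z(c')$ consists of the sums $\sum_ic_ie_i^l$ and $\sum_i\nu_ic_i'e_i^l$ for $0\le l<2w$. By the Vandermonde determinant, every non-identity string of weight at most $2w$ has a nonzero syndrome. A string of weight at most $w$ is recovered from its syndrome in time $\operatorname{poly}(w,\log n)$, by the Berlekamp–Massey algorithm and root finding in characteristic two [18].

A *cycle* consists of three steps. Prepare the spare qubits in a uniformly random computational basis state $|a\rangle$ and apply the Clifford encoder, so that $a$ sets the signs of the generators. Apply $U$. Then decode and measure as described in the following proof.

**Lemma 2** (One cycle). *Assume the hypotheses of Lemma 1 and condition (6). A cycle implements any prescribed measurement on $|U\rangle$ and returns the data in the state $|\Phi\rangle$, with joint error at most $2^{1-p}$ in trace distance. For the measurement in the basis $\{|P\rangle\}$, it needs only Clifford gates besides $U$, reads $O(r)$ bits, and takes classical time $\operatorname{poly}(w,\log n)$ to decode.*

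*Proof.* Let $E_a$ be the encoding isometry. Distinct strings of weight at most $w$ have distinct syndromes. So, as in the Knill–Laflamme conditions [19], the map

$$V_a:\ |P\rangle|\psi\rangle\mapsto PE_a|\psi\rangle\qquad(|P|\le w)$$

is an isometry. Split $U=U_\le+U_>$ at weight $w$. Then

$$UE_a|\Phi\rangle=V_a|U_\le\rangle|\Phi\rangle+U_>E_a|\Phi\rangle.$$

Averaged over $a$, the encoded register is maximally mixed. The last vector therefore has mean squared norm $\|U_>\|_2^2\le4^{-p}$. Dropping it and normalizing costs at most $2^{-p}$ in average trace distance. The normalized state $|U_\le\rangle$ is in turn within $2^{-p}$ of $|U\rangle$.

A unitary extension of $V_a^\dagger$ restores the data and leaves the label in the spare qubits, where it is measured. On the range of $V_a$, measuring the label is the same as measuring the syndrome, decoding it to $P$, applying $P$, and undoing the encoder. ∎

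**III. Identification and estimation from syndromes.** We analyze ideal cycles, which sample exactly from $|U\rangle$, and account for the error of Lemma 2 in the proof of Theorem 1. Put $\kappa=\varepsilon/50$.

*Magnitudes.* Suppose the residual $x=\mu-z$ satisfies $\|x\|_2\le3\Delta$ for a known $\Delta$. Run cycles with

$$U=e^{-itH_x},\qquad t=\frac{\kappa}{14\cdot3^k\Delta},$$

and measure the label. For $P\in\mathcal P_n^{(k)}$, let $f_P$ be its frequency and set $b_P=\sqrt{f_P}/t$. By (3),

$$\frac1t\|U-I+itH_x\|_2\le\frac t2\|H_x\|_4^2\le\frac{3^kt}2\|x\|_2^2\le\frac{\kappa\Delta}3.$$

Apply (4) to each $P\in\mathcal P_n^{(k)}$ and to the event that the outcome lies in $\mathcal P_n^{(k)}$. After $\tilde O(\Delta^2/\eta^2)$ cycles, with high probability,

$$\big|b_P-|x_P|\big|\le\eta+d_P\ \text{ for all }P,\qquad\big|\|b\|_2-\|x\|_2\big|\le\eta+\frac{\kappa\Delta}3,\tag{7}$$

where $d$ is a nonnegative vector with $\|d\|_2\le\kappa\Delta/3$.

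*Signs.* Suppose now that $\|x\|_2\le\Delta$, and take $\eta=\kappa\Delta/(3\sqrt s)$. Then $\|b\|_2\le2\Delta$. Repeat the procedure with $z-b$ in place of $z$. The residual becomes $x+b$, of norm at most $3\Delta$, and we obtain magnitudes $b'$ with an error vector $d'$. This offset plays the role of the reference state in the tomography of Ref. [20], but it needs no interference measurement.

Since $x_P+b_P\ge-(\eta+d_P)$, the numbers $x_P+b_P$ and $|x_P+b_P|$ differ by at most $2(\eta+d_P)$. Thus $\hat x=b'-b$ satisfies $|\hat x_P-x_P|\le3\eta+2d_P+d_P'$. In other words,

$$\hat x=x+u+v,\qquad\|u\|_\infty\le\frac{\kappa\Delta}{\sqrt s},\qquad\|v\|_2\le\kappa\Delta.\tag{8}$$

We call a procedure that achieves (8) whenever $\|x\|_2\le\Delta$ a *refinement step*. This one uses $\tilde O(s)$ cycles and evolution time $\tilde O(s/\Delta)$.

**Theorem 1** (Learning on an almost full register). *There is a threshold $r_0=O(\Gamma^{k+3})$ with the following property. If $r_0\le r\le n$, then for every $k$-body Hamiltonian with $\|\mu\|_2\le\Lambda$, a protocol outputs an $s$-sparse $\hat\mu$ obeying (1) and preserves the data, with success probability at least $1-\delta$. It uses Clifford gates, $k$-body Pauli rotations and syndrome measurements. Its total evolution time is $\tilde O(s/\epsilon_H)$. The number of cycles, the number of bits read out and the classical post-processing time are all $\tilde O(s)$.*

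*Proof.* Start with $z=0$ and $\Delta=\Lambda$. We maintain that $z$ is $s$-sparse and $\|\mu-z\|_2\le\Delta$. While $\Delta>\epsilon_H$, do the following.

1. Run a refinement step and replace $z$ by $(z+\hat x)_s$.
2. Estimate the new residual norm by (7) with $\eta=\kappa\Delta$.
3. If the estimate exceeds $3\Delta/8$, stop. Otherwise halve $\Delta$.

The output is the final $z$.

Let $\tau=\|\mu-\mu_s\|_2$, and note that the invariant implies $\tau\le\Delta$. In step 1, put $\mu'=\mu+v$, so that $z+\hat x=\mu'+u$. Let $S$ index the $s$ largest entries of $\mu'+u$, and let $S'$ index those of $\mu'$. Match $S'\setminus S$ with $S\setminus S'$. Each entry of $\mu'$ on the first set exceeds its partner in magnitude by at most $2\|u\|_\infty$. Hence

$$\|\mu'-(\mu'+u)_s\|_2\le\|\mu'-\mu_s'\|_2+3\sqrt s\,\|u\|_\infty.$$

Moreover $\|\mu'-\mu'_s\|_2\le\tau+\|v\|_2$. The new residual norm $\rho$ therefore satisfies

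$$\rho\le\tau+2\|v\|_2+3\sqrt s\,\|u\|_\infty\le\tau+\frac{\varepsilon\Delta}{10}.$$

In particular $\rho\le3\Delta$, so step 2 estimates $\rho$ to within $\Delta/8$. If the protocol continues, then $\rho\le\Delta/2$ and the invariant holds. If it stops, then $\rho\ge\Delta/4$. This gives $\rho\le\tau+0.4\varepsilon\rho$, and so $\rho\le(1+\varepsilon)\tau$. In either case the final output obeys (1).

The evolution times form a geometric series with sum $\tilde O(s/\epsilon_H)$. The total number of cycles is at most some $N=\tilde O(s)$, and we choose the sample sizes so that all estimates hold with probability $1-\delta/2$.

On that event, every cycle satisfies the hypothesis of Lemma 1 with $m=1$. Take $p=\lceil\log_2(4N/\delta)\rceil=O(\Gamma)$. Replacing ideal cycles by real ones, one at a time, lowers the success probability by at most $N2^{1-p}\le\delta/2$. Here $w=O(\Gamma^{k+2})$, so (6) holds with $r_0=O(\Gamma^{k+3})$ spare qubits. Any further spare qubits are filled with random bits once and treated as data.

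Each cycle then reads $O(r_0)$ bits and is decoded in polylogarithmic time. Every vector that the protocol stores has $\tilde O(s)$ nonzero entries. ∎

**IV. From one error per cycle to many.** A larger code tolerates a longer evolution. In time $\sqrt m/\Delta$, the residual creates on the order of $m$ errors, because amplitudes add coherently. This is the source of the square-root gain. The individual terms can no longer be read off from their product, so we measure the label state in other bases.

**Theorem 2** (Speedup from spare qubits). *In the setting of Theorem 1, with general control operations, the guarantee (1) and preservation of the data are achieved with probability at least $1-\delta$ in total evolution time*

$$T=\tilde O\!\left(\frac{s}{\epsilon_H\sqrt{\min\{r,\,s^{1/k}\}}}\right).$$

*Proof.* Put $m=\lfloor\min\{r/r_0,s^{1/k}\}\rfloor\ge1$. We construct a refinement step with $\tilde O(s)$ cycles and evolution time $\tilde O(s/(\Delta\sqrt m))$, in which every cycle satisfies the hypothesis of Lemma 1 for this $m$. Since $w$ is linear in $m$, condition (6) holds for a suitable constant in $r_0$. The norm tests take only $\tilde O(1)$ cycles each, so the proof of Theorem 1 then gives the claim.

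*Sectors.* A random sector contains a given $P\in\mathcal P_n^{(k)}$ with probability at least $3^{-k}$. Hence there are $L=O(\log n)$ sectors that cover $\mathcal P_n^{(k)}$. Each coefficient will be taken from one sector containing it. Put $J=\lfloor\log_4m\rfloor$ and

$$\zeta=\frac{\kappa}{\sqrt L\,\big(4\cdot3^k\sqrt k+\sqrt{J(2k)^k}\big)},\qquad t_j=\frac{2^j\zeta}\Delta\quad(0\le j\le J).$$

Then $1/\zeta=\tilde O(1)$, $\zeta\le3^{-k}/8$, and $t_j\Delta\le\sqrt m$.

Fix a sector. The projected residual is a polynomial $g(\omega)=\sum_Sx_S\omega_S$ on $\{\pm1\}^n$, where $\omega_S=\prod_{i\in S}\omega_i$ and $1\le|S|\le k$. Write $g=\omega_ig_i+(\text{terms without }\omega_i)$ and put $\gamma_i=\|g_i\|_2$. Then $\gamma_i\le\Delta$ and $\sum_i\gamma_i^2\le k\Delta^2$.

*Measurements.* The labels of $U=e^{-itg}$ are subsets of $\{1,\dots,n\}$, so $|U\rangle$ is a state of $n$ virtual qubits. A label measurement finds $i$ in the subset with probability

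$$\pi_i(t)=\mathbb E_\omega\sin^2(tg_i).$$

Hadamard gates on the virtual qubits turn $|U\rangle$ into $2^{-n/2}\sum_\omega e^{-itg(\omega)}|\omega\rangle$. In this state, for $i\in S$,

$$C_{i,S}(t):=\langle Y_iZ_{S\setminus i}\rangle=\mathbb E_\omega\big[\sin(2tg_i)\,\omega_{S\setminus i}\big].$$

Measure each virtual qubit in a random basis from $\{Y,Z\}$, as for classical shadows [21]. Every $C_{i,S}$ with $|S|\le k$ then has an unbiased estimator bounded by $2^k$. By Hoeffding's inequality, $\tilde O(\xi^{-2})$ cycles estimate all of them to accuracy $\xi$.

This measurement fits into the spare qubits, because the stored labels span at most $(4n)^w\le2^{r-1}$ dimensions. We move one virtual qubit into a free qubit, measure it, reset it, and continue with the next. The remaining state stays supported on subsets of size at most $w$.

*A time scale for each qubit.* Using (4), estimate every $\sqrt{\pi_i(t_j)}$ to within $\zeta/4$. Let $j(i)$ be the first $j$ for which the estimate is at least $\zeta$, and let $j(i)=J$ if there is none. From $|\sin y-y|\le y^2/2$ and (3),

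$$t\gamma_i\big(1-3^kt\gamma_i/2\big)\le\sqrt{\pi_i(t)}\le t\gamma_i.$$

We have $t_0\gamma_i\le\zeta$. Suppose that $t_j\gamma_i\le4\zeta$ and $j<j(i)$. Then $\frac34t_j\gamma_i\le\sqrt{\pi_i(t_j)}\le\frac54\zeta$, so $t_{j+1}\gamma_i\le4\zeta$. By induction,

$$t_{j(i)}\gamma_i\le4\zeta.\tag{9}$$

If $j(i)\le j<J$, then $t_j\gamma_i\ge\frac34\zeta$, that is, $\gamma_i\ge\frac342^{-j}\Delta$. At most $2k4^j$ qubits have this property.

*Estimation.* For each $S$, choose $i\in S$ with the largest $j(i)$, and call $j=j(i)$ the level of $S$. At most $(2k4^j)^k$ sets have a given level $j<J$. Let $\hat x_S$ be the estimate of $C_{i,S}(t_j)/(2t_j)$.

The number $x_S$ is the Walsh coefficient of $g_i$ at $S\setminus i$. Also $\|\sin(2tg_i)/(2t)-g_i\|_2\le3^kt\gamma_i^2$. By Parseval's identity and (9), the bias vector has squared norm at most

$$\sum_i\big(3^kt_{j(i)}\gamma_i^2\big)^2\le(4\cdot3^k\zeta)^2k\Delta^2.$$

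For the statistical errors, choose the accuracies

$$\xi_j=\zeta^22^{-j(k-1)}\quad(j<J),\qquad\xi_J=\zeta^22^J/\sqrt s.$$

A level $j<J$ contributes squared $\ell_2$ error at most

$$(2k4^j)^k\Big(\frac{\xi_j}{2t_j}\Big)^2\le(2k)^k\zeta^2\Delta^2.$$

By the choice of $\zeta$, these errors and the bias together have norm at most $\kappa\Delta/\sqrt L$. Over all sectors they form a vector $v$ with $\|v\|_2\le\kappa\Delta$. At level $J$, each statistical error is at most $\xi_J/(2t_J)\le\kappa\Delta/\sqrt s$. These errors form $u$, and (8) follows.

*Cost.* Since $m^k\le s$, the number of cycles is $\tilde O(\sum_j\xi_j^{-2})=\tilde O(s)$. The evolution time is

$$\tilde O\Big(\sum_jt_j\xi_j^{-2}\Big)=\tilde O\Big(\frac{m^{k-1/2}+s/\sqrt m}\Delta\Big)=\tilde O\Big(\frac s{\Delta\sqrt m}\Big).\qquad∎$$

**V. A Hölder inequality for adaptive protocols.** A learner who owns the whole register can steer it to the edge of the spectrum, so the Dyson series of a general protocol is controlled only by $\|H\|_\infty$. Such steering has Kraus operators of low rank, and these destroy the data. Measuring branches in the normalized trace norm discounts them, which lets a Schatten norm replace $\|H\|_\infty$.

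Call $W^{(0)},\dots,W^{(j)}$ an *adaptive sequence* if $W^{(i)}$ is a matrix depending on outcomes $y_0,\dots,y_i$, and $\sum_{y_i}W^{(i)\dagger}W^{(i)}\le I$ for all fixed $y_0,\dots,y_{i-1}$.

**Lemma 3** (Adaptive Hölder inequality). *For every adaptive sequence with $j\ge1$ and every Hermitian $H$,*

$$\Big(\sum_y\big\|W^{(j)}HW^{(j-1)}H\cdots HW^{(0)}\big\|_1^2\Big)^{1/2}\le\|H\|_{2j}^{\,j}.$$

*Proof.* First note that $\sum_yA_y^\dagger A_y\le I$ implies

$$\sum_y\|A_yX\|_1^2\le\|X\|_1^2.\tag{10}$$

To see this, factor $X=X_1X_2$ with $\|X_1\|_2^2=\|X_2\|_2^2=\|X\|_1$, and use $\|A_yX\|_1\le\|A_yX_1\|_2\|X_2\|_2$.

Let $F(G_1,\dots,G_j)$ be the family of matrices $W^{(j)}G_j\cdots G_1W^{(0)}$ indexed by $y$, with the norm appearing in the lemma. Suppose all $G_l$ with $l\ne i$ are contractions. Absorbing them into the sequence, we can write the members of $F$ as $A_{y'y''}G_iA'_{y'}$, where $A',A$ form an adaptive sequence. By (10),

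$$\|F\|^2\le\sum_{y'}\|G_iA'_{y'}\|_1^2\le\|G_i\|_2^2\sum_{y'}\|A'_{y'}\|_2^2\le\|G_i\|_2^2.\tag{11}$$

Now take $G_l=\operatorname{sgn}(H)|H|^{z_l}$ for complex $z_l$, defined to be zero on $\ker H$. Then $F$ is entire in $z$, and it is bounded when $\operatorname{Re}z$ is bounded. By the three-lines theorem, $\sup_{\operatorname{Im}z}\|F\|$ is a log-convex function of $\operatorname{Re}z$.

If $\operatorname{Re}z$ has one coordinate equal to $j$ and all others zero, (11) bounds this function by $\||H|^j\|_2=\|H\|_{2j}^j$. The point $(1,\dots,1)$ is the average of these $j$ points, so the same bound holds there. ∎

**VI. The price of preserving the data.** The lower bound cuts the protocol into time slices, as in time–space tradeoffs for query algorithms [22, 23]. Truncating a Dyson series and counting dimensions is the method of Ref. [9]. Here the truncation is accurate only for one slice at a time and only in trace norm, so the slices have to be reassembled through their singular values.

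**Theorem 3** (Lower bound). *There is an absolute constant $c>0$ with the following property. Fix any $M$ distinct non-identity Pauli strings. Suppose that for every Hamiltonian supported on them with $\|\mu\|_2\le3\epsilon_H$, a protocol with $r$ spare qubits achieves $\|\mu-\hat\mu\|_2\le\epsilon_H$ and preserves the data, with success probability at least $2/3$. Then, even if backward evolution is allowed,*

$$T\ge\frac{cM}{\epsilon_H\sqrt{r+\log 2M}}.$$

*Proof.* Put

$$\ell=2r+\lceil\log_2M\rceil+8,\quad\lambda=2^{-\ell},\quad j=3\ell,\quad t_*=\frac{\sqrt j}{8e\,\epsilon_H},\quad B=\max\{1,\lceil T/t_*\rceil\}.$$

Fix $c_0\in(0,1/2)$ with $2h_2(c_0)+4c_0\le1/10$, where $h_2$ is the binary entropy. We first show that $jB>c_0M$. Assume the opposite. Then $B\le M$ and $M\ge960$.

*Hard instances.* For $\theta\in\{\pm1\}^M$, let $H(\theta)=h\sum_P\theta_PP$ with $h=3\epsilon_H/\sqrt M$. A product of Pauli strings has normalized trace of modulus at most one, and every monomial in $\theta$ has expectation zero or one. Hence

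$$\mathbb E_\theta\|H(\theta)\|_{2j}^{2j}\le h^{2j}\,\mathbb E_\theta\Big(\sum_P\theta_P\Big)^{2j}\le(2j-1)!!\,(3\epsilon_H)^{2j}\le(3\epsilon_H\sqrt j)^{2j}.$$

So at least half of all $\theta$ satisfy $\|H(\theta)\|_{2j}\le4\epsilon_H\sqrt j$. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Greedy selection gives a set $\Theta$ of at least $e^{M/8}/2$ such vectors, with pairwise Hamming distances at least $M/4$. Their coefficient vectors are at least $3\epsilon_H$ apart.

*Branches.* Refine each instrument so that every outcome has one Kraus operator, and measure and reset the spare qubits at the end. A full record $y$ then has a Kraus operator $K_y(\theta)$ on the $n$ qubits, and $\sum_y\|K_y\|_2^2=1$.

Let $\Pi$ project the spare qubits onto their initial state. The probability of obtaining $y$ and passing the test for $|\Phi\rangle$ is $|\operatorname{tr}K_y\Pi|^2/4^{n-r}\le4^r\|K_y\|_1^2$. Let $\mathcal Y_\theta$ be the set of records whose output is accurate for $\theta$. These sets are disjoint for $\theta\in\Theta$, and

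$$\frac23\le4^r\sum_{y\in\mathcal Y_\theta}\|K_y(\theta)\|_1^2.\tag{12}$$

*One slice.* Pad every branch to duration $Bt_*$ with periods in which $H$ is switched off, and cut it into $B$ slices of duration $t_*$. Then $K_y=K_B\cdots K_1$, where $K_b$ depends on the record up to the end of slice $b$. Iterating Duhamel's formula $j$ times gives

$$K_b=Q_b+R_b,\qquad R_b=(-i)^j\int_{0<t_1<\dots<t_j<t_*}W^{(j)}H\cdots HW^{(0)}\,dt.$$

Here $Q_b$ is a matrix polynomial in $\theta$ of degree less than $j$. The factor $W^{(0)}$ is the true Kraus operator of the slice up to time $t_1$. The later factors are products of the control operators between consecutive insertion times, multiplied by $0$ or $\pm1$ according to whether and in which direction $H$ acts at the insertion.

For a fixed earlier record and almost all insertion times, these factors form an adaptive sequence. Let $\sum_{(b)}$ denote the sum over the outcomes in slice $b$. For $\theta\in\Theta$, Lemma 3 gives

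$$\Big(\sum\nolimits_{(b)}\|R_b\|_1^2\Big)^{1/2}\le\frac{(4\epsilon_H\sqrt j\,t_*)^j}{j!}\le2^{-j},\qquad\sum\nolimits_{(b)}\|Q_b\|_1^2\le4.\tag{13}$$

The second bound follows from the first and from $\sum_{(b)}\|K_b\|_1^2\le1$.

*Joining the slices.* For $\alpha>0$, define

$$\varsigma_\alpha(A)=\min\{\|A-A'\|_\infty:\operatorname{rank}A'\le\alpha2^n\}.$$

This is the $(\lfloor\alpha2^n\rfloor+1)$-th largest singular value of $A$. It satisfies

$$\varsigma_\alpha(A)\le\alpha^{-1/p}\|A\|_p,\qquad\|A\|_1\le\sqrt\alpha\,\|A\|_2+\varsigma_\alpha(A),\qquad\varsigma_{\alpha+\alpha'}(AC)\le\varsigma_\alpha(A)\,\varsigma_{\alpha'}(C).$$

The first two are the Markov and Cauchy–Schwarz inequalities for singular values. The third holds because $AC-(A-A')(C-C')$ has rank at most $\operatorname{rank}A'+\operatorname{rank}C'$.

Fix $y$ and $\theta$. Define $Q_y(\theta)=Q_1\otimes\dots\otimes Q_B$, so that $\|Q_y\|_1=\prod_b\|Q_b\|_1$. There are two cases.

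If $\|R_b\|_1\le\|Q_b\|_1$ in every slice, then $\|K_b\|_1\le2\|Q_b\|_1$ for all $b$, and

$$\varsigma_{3B\lambda}(K_y)\le\prod_b\varsigma_\lambda(K_b)\le(2/\lambda)^B\|Q_y\|_1.$$

Otherwise some slice has $\|K_b\|_1\le2\|R_b\|_1$. Writing $K_y=K_{>b}K_bK_{<b}$, we get

$$\varsigma_{3B\lambda}(K_y)\le\varsigma_\lambda(K_{>b})\,\varsigma_\lambda(K_b)\,\varsigma_\lambda(K_{<b})\le2\lambda^{-2}\|K_{>b}\|_2\|R_b\|_1\|K_{<b}\|_2.$$

In both cases,

$$\|K_y\|_1^2\le6B\lambda\|K_y\|_2^2+8\lambda^{-4}\sum_b\|K_{>b}\|_2^2\|R_b\|_1^2\|K_{<b}\|_2^2+2(2/\lambda)^{2B}\|Q_y\|_1^2.$$

Sum the first two terms over all records, starting with the latest outcomes. By (13), they total at most

$$6B\lambda+8B\lambda^{-4}4^{-j}\le14M\lambda<4^{-r}/6.$$

Together with (12), this shows that every $\theta\in\Theta$ satisfies

$$\sum_{y\in\mathcal Y_\theta}\|Q_y(\theta)\|_1^2\ge4^{-r-1-(\ell+1)B}\ge4^{-jB},\qquad\sum_y\|Q_y(\theta)\|_1^2\le4^B.\tag{14}$$

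The upper bound follows by applying (13) slice by slice.

*Counting.* Let $\phi(\theta)$ list the multilinear monomials in $\theta$ of degree at most $jB$. Their number is $N\le2^{h_2(c_0)M}$, and each $Q_y(\theta)$ is linear in $\phi(\theta)$.

Choose $\theta^1,\theta^2,\ldots\in\Theta$ whose vectors $\phi(\theta^i)$ form a basis of maximal volume for the span of $\phi(\Theta)$. There are at most $N$ of them. By Cramer's rule, every $\phi(\theta)$ with $\theta\in\Theta$ is a combination of these with coefficients in $[-1,1]$. Thus

$$\|Q_y(\theta)\|_1^2\le N\sum_i\|Q_y(\theta^i)\|_1^2.$$

Sum over $\theta\in\Theta$ and $y\in\mathcal Y_\theta$. Since the sets $\mathcal Y_\theta$ are disjoint, (14) yields $|\Theta|\,4^{-jB}\le N^24^B$. Hence $|\Theta|\le N^216^{jB}\le2^{M/10}$, which contradicts $|\Theta|\ge e^{M/8}/2$.

*Conclusion.* We have shown that $B>c_0M/j$. If $j\le c_0M/2$, then $B>2$ and

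$$T\ge(B-1)t_*\ge\frac{c_0M}{16e\,\epsilon_H\sqrt j}.$$

This is the claim, because $j=O(r+\log2M)$.

If $j>c_0M/2$, the familiar bound $T=\Omega(\sqrt M/\epsilon_H)$ suffices (compare Refs. [1, 11]). For completeness, flipping one $\theta_P$ changes the output distribution by at most $2hT$ in total variation. For uniform $\theta$, the expected number of wrong signs is therefore at least $M(1/2-hT)$. An accurate output has at most $M/9$ wrong signs, so this expectation is at most $11M/27$. It follows that $hT\ge5/54$. ∎

**VII. Resource requirements.** For large $r$ we use the following result of Shin and Tong [9]. Fix $k$, and let $M\le3^k\binom nk$ and $\epsilon_H\le c_k\Lambda M^{-1/(2k)}$ for a small constant $c_k$, which we take to be at most $1/3$. Then learning all $M$-term $k$-body Hamiltonians with $\|H\|_\infty\le\Lambda$ to $\ell_2$ error $\epsilon_H$, with probability $2/3$, takes time $\Omega(M^{1-1/(2k)}/\epsilon_H)$. This holds under arbitrary adaptive control with ancillas. Their class is contained in ours, since $\|\mu\|_2\le\|H\|_\infty$.

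**Corollary** (Optimal tradeoff). *Under these conditions on $M$ and $\epsilon_H$, and for $r_0\le r\le n$, Eq. (2) gives the optimal evolution time for learning all $M$-term $k$-body Hamiltonians with $\|\mu\|_2\le\Lambda$ while preserving the data, with success probability $2/3$.*

*Proof.* The upper bound is Theorem 2 with $s=M$, for which the tail in (1) vanishes. The lower bound is Theorem 3 when $r\le M^{1/k}$, and the bound of Ref. [9] otherwise. ∎

At $r=r_0$, the protocol of Theorem 1 is therefore time-optimal up to logarithms. Its readout volume is $\tilde O(M)$, compared with $\tilde O(nM)$ in Ref. [2]. As in that work, the post-processing time does not include the cost of issuing gates to the device. The faster protocol of Theorem 2 processes every candidate term, and we do not claim sublinear decoding for it.

**VIII. Outlook.** The tradeoff remains open for $r$ below the polylogarithmic threshold. Theorem 3 still applies there, but it may be far from tight. In particular, we do not know whether a constant number of spare qubits permits time $\tilde O(M/\epsilon_H)$. It is also open whether the speedup of Theorem 2 can be combined with nearly linear decoding time. For applications, the main question is whether Theorem 1 survives noisy syndrome extraction with low-weight checks, so that the code already protecting a computation could also find its unknown couplings.

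---

[1] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[2] F. J. Schreiber and J. Eisert, *Learning k-body Hamiltonians via sublinear-time sparse recovery*.

[3] S. Omkar, R. Srikanth, and S. Banerjee, *Physical Review A* **91**, 012324 (2015).

[4] J. Combes, C. Ferrie, C. Cesare, M. Tiersch, G. J. Milburn, H. J. Briegel, and C. M. Caves, arXiv:1405.5656 (2014).

[5] J. Kelly et al., *Physical Review A* **94**, 032321 (2016).

[6] T. Wagner, H. Kampermann, D. Bruß, and M. Kliesch, *Quantum* **6**, 809 (2022).

[7] H. Zheng, C.-T. Chu, S. Chen, A. Giannisis Manes, S. Lee, S. Zhou, and L. Jiang, arXiv:2601.22286 (2026).

[8] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, and S. F. Yelin, arXiv:2606.18188 (2026).

[9] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[10] H.-Y. Hu et al., arXiv:2502.11900 (2025).

[11] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, and P. Sinha, arXiv:2509.09813 (2025).

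[12] A. Dutkiewicz, T. E. O'Brien, and T. Schuster, *Quantum* **8**, 1537 (2024).

[13] A. Bakshi, A. Liu, A. Moitra, and E. Tang, in *Proceedings of FOCS* (2024), pp. 1037–1050.

[14] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, *Physical Review Letters* **130**, 200403 (2023).

[15] A. Montanaro and T. J. Osborne, *Chicago Journal of Theoretical Computer Science* **2010**, 1 (2010).

[16] M. Okamoto, *Annals of the Institute of Statistical Mathematics* **10**, 29 (1959).

[17] M. Grassl, W. Geiselmann, and T. Beth, in *Proceedings of AAECC-13* (1999), pp. 231–244.

[18] E. R. Berlekamp, *Mathematics of Computation* **24**, 713 (1970).

[19] E. Knill and R. Laflamme, *Physical Review A* **55**, 900 (1997).

[20] I. Kerenidis and A. Prakash, *ACM Transactions on Quantum Computing* **1**, 5 (2020).

[21] H.-Y. Huang, R. Kueng, and J. Preskill, *Nature Physics* **16**, 1050 (2020).

[22] A. Borodin and S. Cook, *SIAM Journal on Computing* **11**, 287 (1982).

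[23] H. Klauck, R. Špalek, and R. de Wolf, *SIAM Journal on Computing* **36**, 1472 (2007).
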